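\documentclass[11pt]{article}
\usepackage{amsthm,amssymb,amsmath}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\conv}{\mathbf{conv}}
\newcommand{\intr}{\mathbf{int}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\eps}{\varepsilon}
\def\st{\mid}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{claim}{Claim}

\begin{document}
\title{Unique Minimal Liftings in Dimension Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine all maximal lattice-free polytopes in $\R^3$ whose minimal inequality has a unique minimal lifting. They form three disjoint classes: the polytopes for which the successive minima of the difference body sum to one, an explicit four-parameter family of tetrahedra, and an explicit four-parameter family of projective cubes. The first class has unique liftings in every dimension, and it contains every polytope obtained from intervals by coproducts and limits. The other two classes cannot be obtained in this way.
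\end{abstract}

\section{Introduction}

Cutting planes that use $n$ rows of a simplex tableau can be derived from the infinite relaxation of Gomory and Johnson. For a point $f\in\R^n\setminus\Z^n$, it reads
\begin{equation}\label{eq:model}
f+\sum_{r\in\R^n} r s_r\in\Z^n,\qquad s_r\in\Z_+ \text{ for all } r,\qquad s\text{ has finite support.}
\end{equation}
A nonnegative function $\pi$ is {\em valid} if all solutions satisfy $\sum_r\pi(r)s_r\ge1$. If the $s_r$ are allowed to range over $\R_+$, the pointwise minimal valid functions are the gauges $\psi$ of the sets $B-f$, where $B$ is a maximal lattice-free convex set and $f\in\intr(B)$~\cite{BorCor,bccz}. Here {\em lattice-free} means that $\intr(B)\cap\Z^n=\emptyset$. Such a set $B$ is a polyhedron with at most $2^n$ facets, each of which has an integer point in its relative interior, and it is either a polytope or a cylinder over a maximal lattice-free polytope of lower dimension~\cite{lo,bccz}. As in~\cite{ab}, it is therefore enough to treat polytopes. All polytopes $B$ below are full-dimensional.

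A {\em lifting} of $\psi$ is a function $\pi\le\psi$ that is valid for~\eqref{eq:model}. The simplest one is $\psi^*(r)=\min_{w\in\Z^n}\psi(r+w)$. Basu, Camp\^elo, Conforti, Cornu\'ejols and Zambelli~\cite{lifting} proved that $\psi$ has a unique minimal lifting, which is then $\psi^*$, if and only if $\bar R+\Z^n=\R^n$, where
\begin{equation}\label{eq:region}
\bar R=\{\,r\in\R^n\st \psi(r)+\psi(z-f-r)=1\text{ for some }z\in\Z^n\,\}
\end{equation}
is the {\em lifting region}. This property does not depend on $f$, as was shown by Basu, Cornu\'ejols and K\"oppe~\cite{bck} for simplicial polytopes and by Averkov and Basu~\cite{ab} in general. We say that $B$ {\em has a unique lifting} if it is maximal lattice-free and has this property.

The basic problem is to find these polytopes. Dey and Wolsey~\cite{dw} solved it in the plane. For $n\ge3$, the answer is known under restrictions on the shape of $B$ and on its integer points. It is given in~\cite{bck} for simplices with one integer point inside each facet and for certain 2-partitionable simplices, and in~\cite{ab} for related classes of pyramids. On the constructive side, the unique lifting property is preserved by coproducts and by limits~\cite{ab,bp}. Starting from intervals, these operations produce all earlier examples~\cite{ab}, as well as the generalized cross-polytopes used for computation in~\cite{bs}.

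\subsubsection*{Our Results}

We solve the problem for $n=3$, with no assumption on the combinatorial type of $B$, on its integer points, or on rationality. Two polytopes are {\em equivalent} if one is mapped to the other by an affine bijection of their affine hulls that carries the integer points onto the integer points. The answer consists of three classes.

Let $I_1,\dots,I_n\subset\R^n$ be segments, with $I_k$ parallel to the unit vector $e^k$, such that
\[
\mu_1I_1+\dots+\mu_nI_n=[0,1]^n\quad\text{for some }\mu_1,\dots,\mu_n>0\text{ with }\textstyle\sum_k\mu_k=1.
\]
If no vertex of $[0,1]^n$ is interior to $\conv(I_1\cup\dots\cup I_n)$, we call this convex hull, and every polytope equivalent to it, {\em axial}. The segments need not meet. For example, the prism $\conv\{(1,0,-1),(-1,1,0),(0,-1,1)\}+[0,(1,1,1)]$ is axial, with three skew diagonals of its sides as the segments.

For $t\in(0,1)^4$, with indices modulo 4, the {\em twisted tetrahedron} is
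\[
T(t)=\Bigl\{\,x\in\R^4\Bigm| \sum_i x_i=1,\quad x_j+t_jx_{j-1}\le1\ \text{ for } j=1,\dots,4\,\Bigr\}.
\]
Its limit for $t\to0$ is equivalent to the simplex $\conv\{0,3e^1,3e^2,3e^3\}$ of~\cite{bck}.

Finally, let $\alpha,\beta\in[1,\infty)^4$ each have at least two entries equal to 1. The {\em weighted cube} is
\[
Q(\alpha,\beta)=\Bigl\{\,x\in\R^4\Bigm| \sum_i x_i=2,\quad q_{ij}(x)\ge0\ \text{ for } 1\le i<j\le4\,\Bigr\},
\]
where $q_{ij}(x)=\alpha_ix_i+\alpha_jx_j+\beta_k(1-x_k)+\beta_l(1-x_l)$ and $\{i,j,k,l\}=\{1,2,3,4\}$. When all weights are 1, this is the integral parallelepiped in the list of~\cite{aww}.

\begin{theorem}\label{thm:main}
A polytope $B\subset\R^3$ has a unique lifting if and only if it is axial, or equivalent to a twisted tetrahedron, or equivalent to a weighted cube. The three cases are mutually exclusive.
\end{theorem}

The first class has a numerical description, valid in all dimensions. Let $\lambda_k(B)$ be the least $\lambda$ such that $\lambda(B-B)$ contains $k$ linearly independent integer vectors. A classical bound on the covering radius (see~\cite{kl}) says that $\sum_k\lambda_k(B)\ge1$ whenever $B$ is lattice-free.

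\begin{theorem}\label{thm:axial}
A polytope $B\subset\R^n$ is axial if and only if it is lattice-free and $\lambda_1(B)+\dots+\lambda_n(B)=1$. Every axial polytope has a unique lifting.
\end{theorem}

\begin{cor}\label{cor:coproduct}
Every polytope obtained from $[0,1]$ by coproducts, Hausdorff limits and equivalences is axial. In particular, no twisted tetrahedron and no weighted cube arises in this way.
\end{cor}

Coproducts give all polygons with a unique lifting~\cite{ab}, so three is the first dimension in which the axial polytopes do not suffice.

To prove Theorem~\ref{thm:main}, we attach to each edge of $B$ a plane region, its {\em wall}, along which the parts of the lifting region coming from the two adjacent facets must fit together. The key step is a balancing argument, which shows that either all walls are staircases or none is. The first alternative leads to axial polytopes and twisted tetrahedra. The second forces $B$ to be a projective cube.

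There is a link with commutative algebra. We show that the simplex associated with a numerical semigroup has a unique lifting exactly when the semigroup is symmetric. Symmetric semigroups with three and four generators were described by Herzog~\cite{herzog} and Bresinsky~\cite{bres}. The twisted tetrahedra are the geometric counterpart of Bresinsky's semigroups that are not complete intersections. For simplicial polytopes we borrow these authors' idea of studying the least multiple of a generator that has a second representation, although we do not use their theorems.

Section~\ref{sec:axial} proves Theorem~\ref{thm:axial} and Corollary~\ref{cor:coproduct}. Section~\ref{sec:families} shows that the other two families have unique liftings. Necessary conditions are derived in Section~\ref{sec:necessary}, and the classification is completed in Section~\ref{sec:class}. Section~\ref{sec:semigroups} treats numerical semigroups.

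\section{Axial Polytopes}\label{sec:axial}

Let $B\subset\R^n$ be a lattice-free polytope. We work in $V=\R^{n+1}$ and call the last coordinate $h$ the {\em height}. Let $K$ be the cone generated by $B\times\{1\}$, and put
\[
L=\Z^n\times\{0\},\qquad\Lambda=\Z^n\times\{1\},\qquad U=L+K,\qquad D=\Lambda-K.
\]
The sets $U$ and $D$ are locally finite unions of closed cones, so they are closed. We write $X^\circ$ for the relative interior of $X$, we write $x\equiv x'$ when $x-x'\in L$, and we set $\hat f=(f,1)\in K^\circ$. Since $\Lambda\cap K^\circ=\emptyset$, we have the following rule.
\begin{equation}\label{eq:LF}
\text{\em Points of $K$ whose sum lies in $\Lambda$ belong to a common facet of $K$.}
\end{equation}

\begin{lemma}\label{lem:cones}
A lattice-free polytope $B$ has a unique lifting if and only if $U\cup D=V$. In this case $(L+K^\circ)\cup D=V$, and $B$ is not lattice-free with respect to any lattice properly containing $\Z^n$.
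\end{lemma}

\begin{proof}
The point $(r,0)+t\hat f$ lies in $K$ exactly when $t\ge\psi(r)$. Hence it lies in $U$ exactly when $t\ge\psi^*(r)$, and in $D$ exactly when $t\le1-\psi^*(-f-r)$. So $U\cup D=V$ means that $\psi^*(r)+\psi^*(-f-r)\le1$ for all $r$. The reverse inequality always holds, because $\psi$ is subadditive and $B$ is lattice-free. By~\eqref{eq:region}, the condition is therefore equivalent to $\bar R+\Z^n=\R^n$.

The condition also implies maximality. Indeed, let $\psi'\le\psi$ be the gauge belonging to a lattice-free convex set containing $B$. For $r$ near $0$ we get $\psi'(r)\ge1-\psi^*(-f-r)=\psi^*(r)=\psi(r)$, so $\psi'=\psi$.

If $x\notin L+K^\circ$, then $x-\eps\hat f\notin U$ for all $\eps>0$, and so $x\in D$. In particular, every point of height 1 outside $\Lambda$ lies in $L+K^\circ$. This gives the last assertion.
\end{proof}

A {\em frame} consists of $n$ pairs $s_k\equiv s_k'$ of points of $K$ such that the differences $s_k'-s_k$ are linearly independent and $\sum_kh(s_k)\le1$. A vector $w$ lies in $\lambda(B-B)$ if and only if $(w,0)$ is a difference of two points of $K$ of height $\lambda$. Thus a frame exists if and only if $\sum_k\lambda_k(B)\le1$.

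\begin{proof}[Proof of Theorem~\ref{thm:axial}]
Suppose that $B$ is lattice-free and has a frame. Put $w_k=s_k'-s_k$, $L'=\sum_k\Z w_k$ and $c=\sum_ks_k$. The set
\[
Z_k=\Z w_k+\bigl([0,s_k]\cup[0,s_k']\bigr)
\]
is a zigzag curve with $Z_k=s_k-Z_k$. It has a continuous parametrization $\zeta_k$ for which $\zeta_k(\tau)-\tau w_k$ is bounded. The map
\[
(\tau_1,\dots,\tau_n,t)\mapsto\zeta_1(\tau_1)+\dots+\zeta_n(\tau_n)+t\hat f
\]
is a bounded continuous perturbation of a linear isomorphism. By Brouwer's fixed point theorem it maps $\R^{n+1}$ onto $V$. Its value lies in $L'+K^\circ$ if $t>0$, and in $c+L'-K$ if $t\le0$. Therefore
\[
V=(L'+K^\circ)\cup(c+L'-K).
\]
A point of $\Lambda$ cannot lie in the first set. Since $h(c)\le1$, comparing heights gives $h(c)=1$ and $\Lambda\subseteq c+L'$. Hence $L'=L$ and $c\in\Lambda$, and $B$ has a unique lifting by Lemma~\ref{lem:cones}. As $h(c)=1$ for every frame, we also have $\sum_k\lambda_k(B)=1$.

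Put $\mu_k=h(s_k)$ and define $I_k\subseteq B$ by $I_k\times\{1\}=\mu_k^{-1}[s_k,s_k']$. After an equivalence, $\sum_k\mu_kI_k=[0,1]^n$. The polytope $\conv(\bigcup_kI_k)$ is lattice-free and has the same frame, so it is maximal lattice-free and equals $B$. Thus $B$ is axial.

Conversely, let $B=\conv(\bigcup_kI_k)$ be as in the definition. The segments provide a frame, so it remains to show that $B$ is lattice-free (compare \cite[Lemma~2.1]{lwx}). Let $p_k^0$ and $p_k^1=p_k^0+e^k/\mu_k$ be the endpoints of $I_k$. Every $z\in\Z^n$ equals $\sum_k\mu_k\bigl((1-z_k)p_k^0+z_kp_k^1\bigr)$. Let $\delta\in\{0,1\}^n$ have $\delta_k=1$ exactly when $z_k\ge1$. Some nonconstant affine function $a$ is nonnegative on $B$ and vanishes at $\delta$, hence at each $p_k^{\delta_k}$. The other endpoints have nonpositive coefficients in the expression for $z$. So $a(z)\le0$ and $z\notin\intr(B)$.
\end{proof}

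\begin{proof}[Proof of Corollary~\ref{cor:coproduct}]
A coproduct of $B_1$ and $B_2$ is a lattice-free translate of the convex hull of $\mu^{-1}(B_1-c_1)\times\{0\}$ and $\{0\}\times(1-\mu)^{-1}(B_2-c_2)$, where $c_i\in B_i$ and $0<\mu<1$~\cite{ab}. If $B_1$ and $B_2$ are axial, the numbers $\lambda_k$ of the coproduct sum to at most $\mu+(1-\mu)$, so it has a frame. Moreover, each $\lambda_k$ is continuous on convex bodies, and limits of lattice-free bodies are lattice-free. The last statement follows from Propositions~\ref{prop:T} and~\ref{prop:Q} below.
\end{proof}

\section{Twisted Tetrahedra and Weighted Cubes}\label{sec:families}

In Sections~\ref{sec:families}--\ref{sec:class} we take $n=3$. We identify each face of $B$ with the corresponding face of $K$. A vertex is represented by a generator of its ray, which we rescale when convenient, and $uv$ denotes the edge generated by the vertices $u$ and $v$. For a facet $F$, let $W_F$ be its linear span, and put $L_F=L\cap W_F$ and $Y_F=\Lambda\cap F^\circ$. The set $Y_F$ is finite.

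\subsection{Walls}

Given $y\in Y_F$ and a subgroup $M\subseteq L_F$, consider the open subset
\begin{equation}\label{eq:O}
O_F=(M+F^\circ)\cap(y+M-F^\circ)
\end{equation}
of $W_F$. Its closure is the union of the $M$-translates of the polytopes $F\cap(y'-F)$ with $y'\in(y+M)\cap F^\circ$. Projected along $\hat f$, these polytopes become pieces of $\bar R$. For an edge $E$ of $F$, define the {\em wall}
\begin{equation}\label{eq:wall}
C(F,E)=\{\,x\in E\cap(y+M-F^\circ)\st (x+M)\cap F\subseteq E\,\}.
\end{equation}
Near each boundary point of $O_F$, apart from a locally finite union of segments, one of the two sets intersected in~\eqref{eq:O} is a half-space parallel to an edge. The other then contains a whole neighborhood, since two such half-spaces would be opposite. So, up to segments, the boundary of $O_F$ consists of the {\em lower walls} $M+C(F,E)$ and the {\em upper walls} $y+M-C(F,E)$.

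\begin{lemma}\label{lem:match}
Let $B\subset\R^3$ be a lattice-free polytope. Suppose that $y$ and $M$ can be chosen for each facet so that $C(F,E)=C(G,E)$ for every edge $E=F\cap G$. Then $B$ has a unique lifting.
\end{lemma}

\begin{proof}
The set $A=L+\bigcup_F\overline{O_F}$ lies in $U\cap D$. It is invariant under $L$ and under $x\mapsto c-x$ for $c\in\Lambda$. Let $\pr\colon V\to\R^3$ be the projection along $\hat f$. Then $\pr(A)$ is a nonempty, locally finite union of three-dimensional polytopes.

If $x\in E^\circ$ lies in $C(F,E)=C(G,E)$, then $A$ contains all points of $F\cup G$ near $x$, so $\pr(x)$ is interior to $\pr(A)$. By invariance, the same holds on all lower and upper walls, up to segments. The boundary of $\pr(A)$ is thus contained in a locally finite union of segments. Such a set does not disconnect $\R^3$, so $\pr(A)=\R^3$. Every line parallel to $\hat f$ therefore meets $U\cap D$ and lies in $U\cup D$. Now apply Lemma~\ref{lem:cones}.
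\end{proof}

We compute the walls in one situation that will occur repeatedly. Let $F$ be a quadrilateral with vertices $v_1,\dots,v_4$ in cyclic order, scaled so that $v_1+v_3=v_2+v_4$. A point $\sum\xi_iv_i$ lies in $F$ if and only if
\begin{equation}\label{eq:quad}
\min(\xi_1,\xi_3)+\min(\xi_2,\xi_4)\ge0,
\end{equation}
and in $F^\circ$ if and only if the inequality is strict. Let $M$ be generated by $b_1v_1-b_3v_3$ and $b_2v_2-b_4v_4$, where $b_i>0$. Either generator may be absent, in which case we set its two coefficients $b_i$ to $\infty$. Write $y=\sum\eta_iv_i$, and for $i=1,2$ put
\[
m_i=\min(\eta_i,\eta_{i+2}),\qquad l_i=\max(\eta_i-b_i,\ \eta_{i+2}-b_{i+2}).
\]
Then $m_1+m_2>0$. We always assume $l_i\le m_i$. This can be achieved by changing $y$ modulo $M$ so as to maximize $m_1$ and $m_2$.

\begin{lemma}\label{lem:quad}
Let $g_i(\xi)=\max(l_i,\min(\eta_i-\xi,m_i))$. For $0\le\xi_i<b_i$, the point $\xi_1v_1+\xi_2v_2$ lies in $y+M-F^\circ$ if and only if $g_1(\xi_1)+g_2(\xi_2)>0$. Moreover,
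\[
C(F,v_1v_2)=\{\,\xi_1v_1+\xi_2v_2\st 0\le\xi_i<b_i,\ \ g_1(\xi_1)+g_2(\xi_2)>0\,\}.
\]
The other three walls are obtained by exchanging the indices $1$ and $3$, or $2$ and $4$, or both.
\end{lemma}

\begin{proof}
By~\eqref{eq:quad}, the first statement follows if $g_1(\xi)$ is the maximum of $\min(\eta_1-\xi+kb_1,\ \eta_3-kb_3)$ over $k\in\Z$, and likewise for $g_2$. For $k=0$ the value is $\min(\eta_1-\xi,m_1)\ge\eta_1-b_1$, which settles the case $b_1=\infty$. For $k=1$ it is $\eta_3-b_3$. All other values are at most $l_1$. So the maximum is $g_1(\xi)$.

Let $x=\xi_1v_1+\xi_2v_2$ with $\xi_1,\xi_2\ge0$. If $\xi_i\ge b_i$ for some $i$, then $x-b_iv_i+b_{i+2}v_{i+2}$ lies in $F$ but not in $v_1v_2$. Otherwise~\eqref{eq:quad} gives $(x+M)\cap F=\{x\}$.
\end{proof}

\subsection{The two families}

\begin{prop}\label{prop:T}
Every twisted tetrahedron is a tetrahedron with a unique lifting, and is not axial.
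\end{prop}

\begin{proof}
We begin with two observations on vectors $z\in\R^4$ with $z_j>0$.
\begin{itemize}
\item[(i)] If $z_j+t_jz_{j-1}\le0$, then $z_j+z_{j-1}<0$.
\item[(ii)] If $z$ is integral and $z_j+t_jz_{j-1}<1$, then $z_j+z_{j-1}\le0$.
\end{itemize}
Pair each positive coordinate with its predecessor. Then (i) shows that $T(t)$ has no recession direction, so it is a tetrahedron, and (ii) shows that it is lattice-free.

Use the slacks $\xi_j=1-x_j-t_jx_{j-1}$ as linear coordinates on $V$. Then $K=\R^4_+$, with the unit vectors $v_1,\dots,v_4$ as vertices. For the facet $F=\{\xi_4=0\}$, take the images of $e^4$ and $e^2-e^1$, namely
\[
y=(1-t_1,1,1,0),\qquad w=(1,\,t_2-1,\,-t_3,\,0),
\]
and let $M=\Z w$. In~\eqref{eq:wall}, only the points $y$ and $y+w=(2-t_1,t_2,1-t_3,0)$ of $y+M$ matter, and only the translates $x\pm w$ of $x$. Each of the three walls is the square $[0,1)^2$ with a corner removed. The removed corners are
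\[
\{\xi_1\ge1-t_1,\ \xi_2\ge t_2\},\qquad\{\xi_2\ge1-t_2,\ \xi_3\ge t_3\},\qquad\{\xi_1\ge1-t_1,\ \xi_3\ge1-t_3\}.
\]
Make the cyclically shifted choices for the other facets. Both facets at $v_jv_{j+1}$ then remove $\{\xi_j\ge1-t_j,\ \xi_{j+1}\ge t_{j+1}\}$, and both facets at $v_jv_{j+2}$ remove $\{\xi_j\ge1-t_j,\ \xi_{j+2}\ge1-t_{j+2}\}$. So Lemma~\ref{lem:match} applies.

Next, for $0\le a<1$ the point $av_1$ is congruent to no other point of $K$. Such a point would give a nonzero $z\in\Z^4$ with $\sum z_j=0$, with $z_1+t_1z_4<1$, and with $z_j+t_jz_{j-1}\le0$ for $j\ne1$. By (i) and (ii), $z=(k,0,0,-k)$ with $k>0$, which violates the inequality for $j=2$. The same holds for each $av_j$.

Suppose that $T(t)$ is axial. By the proof of Theorem~\ref{thm:axial}, there is a frame with a member on every vertex ray and with $s_1+s_2+s_3\in\Lambda$. Some two cyclically consecutive vertices occur in different pairs, say $s_1=av_2$ and $s_2=a'v_3$. Then $a,a'\ge1$, and $s_1+s_2+s_3\equiv y$ gives
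\[
(1-t_1)v_1\equiv(a-1)v_2+(a'-1)v_3+s_3.
\]
The same holds with $s_3'$ in place of $s_3$. So $(1-t_1)v_1$ is congruent to two different points of $K$, a contradiction.
\end{proof}

For the cubes, let $K$ be the cone generated by the eight points of $\{\pm1\}^3\times\{1\}$. In this model the height need not be the last coordinate. Let $\bar v$ be the vertex opposite to $v$, so that $v+\bar v$ does not depend on $v$. The graph of the cube has two color classes, $u_1,\dots,u_4$ and $\bar u_1,\dots,\bar u_4$. The facet $F_{ij}$ containing $u_i,u_j$ also contains $\bar u_k,\bar u_l$. Give $u_i$ the weight $\rho(u_i)=\alpha_i$ and $\bar u_i$ the weight $\rho(\bar u_i)=\beta_i$. On the hyperplane $\sum x_i=2$ define
\begin{equation}\label{eq:Phi}
\Phi(x)=\sum_{i=1}^4\bigl(\alpha_ix_iu_i+\beta_i(1-x_i)\bar u_i\bigr).
\end{equation}
The linear form that is $0$ on $F_{kl}$ and $1$ at the vertices of $F_{ij}$ takes the value $q_{ij}(x)$ at $\Phi(x)$. Hence
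\begin{equation}\label{eq:PhiQ}
\Phi^{-1}(K)=Q(\alpha,\beta),\qquad\Phi(e^i+e^j)=\sum_{v\text{ vertex of }F_{ij}}\rho(v)\,v.
\end{equation}

\begin{prop}\label{prop:Q}
Every weighted cube is a projective image of a cube, has a unique lifting, and is not axial.
\end{prop}

\begin{proof}
Let $x\in\Z^4$ with $\sum x_i=2$. If exactly two coordinates $x_k,x_l$ are positive, all terms of $q_{ij}(x)$ are nonpositive. If three are positive, say all but $x_4$, choose $i\le3$ with $\alpha_i=1$. Then $q_{i4}(x)\le x_i+x_4=2-x_k-x_l\le0$. The case of one positive coordinate follows by replacing each $x_i$ by $1-x_i$ and exchanging $\alpha$ and $\beta$. So $Q(\alpha,\beta)$ is lattice-free.

Similarly, let $0\ne z\in\R^4$ with $\sum z_i=0$. If $z_i,z_j\le0\le z_k,z_l$, the linear part of $q_{ij}$ is negative at $z$. If $z_1,z_2,z_3>0$ and $\alpha_i=1$ with $i\le3$, the linear part of $q_{i4}$ is at most $z_i+z_4<0$. The remaining cases are symmetric. So the linear part of $\Phi$ is injective, and its image is a hyperplane meeting $K$ only in $0$. Consequently $\Phi$ identifies $Q(\alpha,\beta)$ with a bounded cross-section of $K$. It has eight vertices, whereas an axial polytope has at most six.

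Consider a facet with vertices $v_1,\dots,v_4$ in cyclic order. Take $y=\sum\eta_iv_i$ with $\eta_i=\rho(v_i)$, which lies in $\Lambda$ by~\eqref{eq:PhiQ}. Suppose that $m_2>1$. Then the other two vertices in the color class of $v_2,v_4$, which are $\bar v_1,\bar v_3$, have weight 1. By~\eqref{eq:Phi}, $L$ contains
\[
(\eta_1v_1-\bar v_1)-(\eta_3v_3-\bar v_3)=(\eta_1+1)v_1-(\eta_3+1)v_3,
\]
and we make this a generator of $M$. If $m_2=1$ we omit this generator. We treat the other diagonal in the same way, according to the value of $m_1$.

Now $l_i\in\{-1,-\infty\}$, and $g_i(\xi)=\min(\eta_i-\xi,m_i)$ on $[0,b_i)$. In every case Lemma~\ref{lem:quad} describes the wall in $v_1v_2$ by
\[
0\le\xi_1<\eta_1+1,\qquad0\le\xi_2<\eta_2+1,\qquad\xi_1+\xi_2<\eta_1+\eta_2.
\]
This depends only on the edge, so Lemma~\ref{lem:match} applies.
\end{proof}

\section{Lifting Regions that Cover $\R^3$}\label{sec:necessary}

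Throughout this section $B\subset\R^3$ has a unique lifting. The {\em representatives} of $x\in V$ are the points of $(x+L)\cap K$. They are finite in number and have equal height. A point $x\in K$ is {\em confined} to a face $G$ if all its representatives lie in $G$. Let $C_G$ be the set of these points. It is closed downwards: if $x,x'\in K$ and $x+x'\in C_G$, then $x\in C_G$.

\begin{lemma}\label{lem:confined}
For every facet $F$ we have $C_F=F\cap(Y_F-F^\circ)$.
\end{lemma}

\begin{proof}
If $y-x\in F^\circ$ with $y\in Y_F$, and $p$ represents $x$, then $p+(y-x)\in\Lambda$. So $p\in F$ by~\eqref{eq:LF}. Conversely, let $x\in C_F$ and $g\in F^\circ$. For small $\eps>0$, every representative of $x+\eps g$ has the form $p+\eps g$, where $p$ represents $x$. Hence $x+\eps g\notin L+K^\circ$. By Lemma~\ref{lem:cones} there is $q\in K$ with $y=x+\eps g+q\in\Lambda$. Now~\eqref{eq:LF} gives $q\in F$, so $y-x\in F^\circ$ and $y\in Y_F$.
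\end{proof}

It follows that with $M=L_F$ the wall $C(F,E)$ equals $C_E$, for both facets $F$ containing $E=uv$. The set $C_E$ is bounded, polygonal, open in $E$ and closed downwards. Each of its sides is therefore parallel to $u$, to $v$, or to $au-bv$ with $a,b>0$. We call sides of the last kind {\em slanted}, and we call the edge $E$ {\em slanted} if $C_E$ has such a side.

\begin{lemma}\label{lem:dichotomy}
If one edge of $B$ is slanted, then all edges are slanted and no facet is a triangle.
\end{lemma}

\begin{proof}
Fix a facet $F$ and take $M=L_F$. Orient $W_F$ and regard $\overline{O_F}/L_F$ as a compact polyhedral 3-chain in $W_F/L_F$. Write its boundary as $\sum_EP_E$, where $P_E$ consists of the lower and upper walls parallel to the edge $E$ of $F$. For a line direction $d$, let $\omega(E,d)$ be the sum of the displacement vectors of those oriented segments of $\partial P_E$ that are parallel to $d$. The sides of a polygon sum to zero, and $\sum_E\partial P_E=0$. Hence
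\begin{equation}\label{eq:balance}
\sum_d\omega(E,d)=0\ \text{ for each }E,\qquad\sum_E\omega(E,d)=0\ \text{ for each }d.
\end{equation}

Let $E=uv$. The reflection $x\mapsto y-x$ preserves $O_F$ and exchanges lower and upper walls. It reverses the orientation of $W_F$ and negates vectors, so the lower and upper walls contribute equally to $\omega(E,d)$. The lower walls parallel to $E$ are all oriented alike. Since $(L_F+C_E)\cap E=C_E$, their slanted sides are made up of the translates of the slanted sides of $C_E$. The wall lies below each of these sides, so all of them are traversed in the same sense. The sum of $\omega(E,d)$ over the slanted directions is thus $\pm(au-bv)$ with $a,b>0$ if $E$ is slanted, and zero otherwise. By the first equation in~\eqref{eq:balance}, $E$ is slanted if and only if $\omega(E,v)\ne0$.

The vector $v$ lies in the span of only two edges $E,E'$ of $F$. By the second equation, $\omega(E,v)=-\omega(E',v)$. So $E$ is slanted if and only if $E'$ is. The first assertion follows by connectivity.

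By~\eqref{eq:wall}, every side of $C_E$ is parallel to the intersection of the span of $E$ with the span of another edge of $F$. If $F$ is a triangle, these intersections are $\R u$ and $\R v$, so $E$ is not slanted.
\end{proof}

Let $\Gamma$ be the planar graph whose nodes are the facets of $B$, adjacent when they share an edge. It has at most eight nodes. If the edges of $B$ are slanted, all degrees in $\Gamma$ are at least 4. In that case {\em any three pairwise adjacent facets have a common vertex}. Otherwise they would form a triangle in $\Gamma$ with nodes on both sides, and one side would contain at most two nodes. The degree bound would then produce a $K_5$.

\begin{lemma}\label{lem:belt}
Let $E=F\cap G$ be an edge, and let $\sigma$ be a slanted side of $C_E$ with direction $d$. Then only finitely many points of $\sigma$ lie in $C_F\cup C_G$. Moreover, $\Gamma$ has a 4-cycle $F,G,G',F'$ such that $d$ lies in the span of each of these facets, and no three of them have a common vertex.
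\end{lemma}

\begin{proof}
Call a facet a {\em $d$-facet} if its span contains $d$. The linear forms defining any three facets of $K$ are independent, and $\R d\cap K=\{0\}$. So three $d$-facets have no common nonzero point. Fix $c\in\Lambda$. For all but finitely many $x\in\sigma$, the representatives of $x$ and of $c-x$ lie on $d$-facets only. Fix such an $x\in E^\circ$. If a nonzero representative lies on two facets, it lies on no third, so these two facets are adjacent.

The point $x$ lies in the closure of $C_F$. By Lemma~\ref{lem:confined} there is $y\in Y_F$ with $q=y-x\in F$, and $q\notin G$ because $y\notin G$. Similarly, $c-x$ has a representative $q'\in G\setminus F$. As $C_E$ is open in $E$, we have $x\notin C_E$. So $x$ has a representative $p\notin E$, and by symmetry we may assume $p\notin F$.

By~\eqref{eq:LF}, $p$ and $q$ lie on a facet $F'\ne F,G$, while $p$ and $q'$ lie on a facet $G'\ne F$. If $G'=G$ or $G'=F'$, then $F,G,F'$ are pairwise adjacent without a common vertex, which is impossible. So $F,G,G',F'$ is a 4-cycle of $d$-facets. Finally, $p\in F'\cap G'$ lies in neither $F$ nor $G$, so $x\notin C_F\cup C_G$.
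\end{proof}

The next lemma shows that in a facet other than a triangle, only lattice vectors along diagonals matter.

\begin{lemma}\label{lem:diagonals}
Let $F$ be a facet with at least four vertices and let $y\in Y_F$. If $F$ is a quadrilateral, let $M$ be generated by the vectors of $L$ that lie in the span of two opposite vertices. Otherwise let $M=\{0\}$. Then all representatives of any $x\in C_F$ lie in $x+M$. Consequently $Y_F\subseteq y+M$, and the walls $C(F,E)$ defined by $y$ and $M$ are the sets $C_E$.
\end{lemma}

\begin{proof}
Let $X$ be the union of the sets $(w+F)\cap(w'+F)$ over all $w,w'\in L_F$ with $w-w'\notin M$. Let $\Omega=y+L_F-F^\circ$. Both sets are $L_F$-invariant, $X$ is closed, and $\Omega$ is open in $W_F$. Also $X+F=X$, $\Omega-F=\Omega$ and $\Omega\cap F=C_F$. We must show that $X\cap\Omega=\emptyset$.

Call $x\in X$ {\em minimal} if $X\cap(x-F)=\{x\}$. For any $x\in X$, minimizing the height on $X\cap(x-F)$ yields a minimal point. Let $x\in\Omega$ be minimal. Each representative $p$ of $x$ has a {\em partner}, that is, a representative $p'$ with $p-p'\notin M$. Both are nonzero, and by minimality the smallest faces containing them have no common vertex. In particular no representative lies in $F^\circ$.

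\begin{claim}
The set of minimal points in $\Omega$ contains no segment.
\end{claim}

Suppose that it contains a segment with direction $d$. By minimality $d\notin F\cup-F$. For all but finitely many points $x$ of the segment, each representative of $x$ lies in the relative interior of an edge whose span contains $d$. Partners lie on different edges. After shortening and translating the segment, we may assume that all its points are of this kind and lie in $E^\circ$, where $E=uv$. Then $x\notin C_E$. On the other hand, $x-\eps(u+v)\in C_E$ for small $\eps>0$, because representatives on other edges leave $K$ when $\eps(u+v)$ is subtracted. So the segment lies on a slanted side of $C_E$. It also lies in $C_F$, contrary to Lemma~\ref{lem:belt}. This proves the claim.

\medskip
Within any box, the minimal points in $\Omega$ form a finite union of relatively open polyhedra, since such unions are preserved by Boolean operations and projections. By the claim they form a finite set. Suppose that $X\cap\Omega\ne\emptyset$, and let $x\in\Omega$ be minimal. Then $X$ coincides with $x+F$ near $x$. Let $p,p'$ be partners representing $x$. The set $X$ contains $(x-p+F)\cap(x-p'+F)$, which near $x$ is bounded only by planes parallel to the edges containing $p$ or $p'$. Hence every edge of $F$ contains $p$ or $p'$. So $F$ is a quadrilateral and $p,p'$ lie on opposite vertex rays. But then $p-p'\in M$, a contradiction.

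Applying the result to $y-\eps g$ with $g\in F^\circ$ gives $Y_F\subseteq y+M$. The statement about walls now follows from Lemma~\ref{lem:confined}.
\end{proof}

Thus Lemma~\ref{lem:quad} describes the sets $C_E$ in every quadrilateral facet. In its notation, put
\begin{equation}\label{eq:J}
J=(l_1,m_1)\cap(-m_2,-l_2).
\end{equation}
The edges of the quadrilateral are slanted if and only if the open interval $J$ is nonempty. In that case, for $i\in\{1,3\}$ and $j\in\{2,4\}$, the wall in $v_iv_j$ has exactly one slanted side, with relative interior
\begin{equation}\label{eq:side}
\{\,(\eta_i-\tau)v_i+(\eta_j+\tau)v_j\st\tau\in J\,\}.
\end{equation}
We are free to add a vector $(a,-a,a,-a)$ to $\eta$. This leaves $y$ unchanged and translates $J$ by $a$.

We end with a tool for finding frames.

\begin{lemma}\label{lem:frame}
Let $s_k\equiv s_k'$, $k=1,2,3$, be points of $K$ with $s_1+s_2+s_3\in Y_F$. Suppose that the differences $s_k-s_k'$ for which $s_k'\in F$ are linearly independent. Then $B$ is axial.
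\end{lemma}

\begin{proof}
Suppose $\sum a_k(s_k-s_k')=0$. Let $(p_k,q_k)$ be $(s_k,s_k')$ if $a_k\ge0$ and $(s_k',s_k)$ otherwise, so that $\sum|a_k|p_k=\sum|a_k|q_k$. By~\eqref{eq:LF} some facet contains $p_1,p_2,p_3$. It also contains $q_k$ whenever $a_k\ne0$. So it contains $s_1,s_2,s_3$ and must be $F$. Thus $s_k'\in F$ whenever $a_k\ne0$, and the hypothesis gives $a_1=a_2=a_3=0$. The three pairs therefore form a frame.
\end{proof}

\section{The Classification}\label{sec:class}

Theorem~\ref{thm:main} reduces to the following two statements about a polytope $B\subset\R^3$ with a unique lifting.

\begin{theorem}\label{thm:flat}
If no edge of $B$ is slanted, then $B$ is axial or equivalent to a twisted tetrahedron.
\end{theorem}

\begin{theorem}\label{thm:slanted}
If every edge of $B$ is slanted, then $B$ is equivalent to a weighted cube.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
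Necessity follows from Lemma~\ref{lem:dichotomy} and the two theorems above. Sufficiency and disjointness follow from Theorem~\ref{thm:axial} and Propositions~\ref{prop:T} and~\ref{prop:Q}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:flat}}

Assume that $B$ has no slanted edge and is not axial.

\begin{claim}
$B$ is simplicial.
\end{claim}

\begin{proof}
Suppose that a facet $F$ has at least five vertices, and let $E=uv$ be one of its edges. By Lemma~\ref{lem:diagonals}, $C_E=E\cap(y-F^\circ)$ is convex. Having no slanted side, it is a parallelogram. Let $x$ be its corner opposite to $0$. The two sides at $x$ are parallel to $u$ and $v$, so they are cut out by the two edges of $F$ adjacent to $E$. Hence $y-x$ lies on both of these edges, which meet only in $0$. Then $y=x\in E$, contradicting $y\in F^\circ$.

Suppose that $F$ is a quadrilateral, and use the notation of Lemma~\ref{lem:quad}. Since $J=\emptyset$ and $m_1+m_2>0$, either $l_1+l_2\ge0$, or $l_i=m_i$ for some $i$.

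If $l_1+l_2\ge0$, relabel so that $l_i=\eta_i-b_i$ for $i=1,2$. By~\eqref{eq:quad}, $p=y-b_1v_1-b_2v_2$ lies in $F$, and $b_1v_1+b_2v_2+M$ does not meet $F^\circ$. As $Y_F\subseteq y+M$, Lemma~\ref{lem:confined} shows that $p$ has a representative $p'\notin F$. Lemma~\ref{lem:frame} applies to the pairs $(b_1v_1,b_3v_3)$, $(b_2v_2,b_4v_4)$, $(p,p')$. So $B$ is axial, a contradiction.

Otherwise, after relabeling and shifting $\eta$, we may assume that $l_1=m_1=\eta_3=0$ and $l_2<0<m_2$. Then $\eta_1=b_1$, so
\[
y=b_1v_1+\eta_2v_2+\eta_4v_4,\qquad0<\eta_j<b_j\ \text{ for }j=2,4.
\]
We have $g_1(0)+g_2(\eta_2)=0$. By Lemmas~\ref{lem:quad} and~\ref{lem:confined}, $\eta_2v_2$ has a representative outside $F$. The same holds for $\eta_4v_4$. Since $b_1v_1\equiv b_3v_3$, Lemma~\ref{lem:frame} again shows that $B$ is axial.
\end{proof}

Small multiples of a vertex have only one representative. Large multiples have several, because the sets $C_F$ are bounded. Having several is a closed condition, so we may scale each vertex $v$ to be the first point of its ray with a second representative. Three facts follow. In each, coordinates are taken with respect to the vertices of a facet $F$, and $v$ is a vertex of $F$.
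\begin{itemize}
\item[(A)] A nonzero vector of $L_F$ has height zero, so some coordinate is its only positive or its only negative one. Any such coordinate has absolute value at least 1. In particular, at most one point of $Y_F$ has all coordinates at most 1.
\item[(B)] If $v\in C_F$, some point of $Y_F$ has $v$-coordinate greater than 1. If $v\notin C_F$, the largest $v$-coordinate in $Y_F$ is exactly 1. This follows from Lemma~\ref{lem:confined}, since $av\in C_F$ for $0\le a<1$.
\item[(C)] A representative $v'\ne v$ of $v$ in $F$ has $v$-coordinate zero. Otherwise $(1-\eps)v$ would have two representatives.
\end{itemize}

Suppose that a vertex $v$ is confined to two facets. Then it is confined to an edge $uv$, and $v\equiv au$ with $a\ge1$ by (C) and (A). So $u$ is also confined to $uv$, and $u\equiv a'v$ with $a'\ge1$. Comparing heights gives $a=a'=1$. Thus the representatives of $v$ are exactly $u$ and $v$. We call such vertices {\em twins}, and all other vertices {\em single}.

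\begin{claim}
$B$ is a tetrahedron. The vertices confined to any given facet are either one single vertex or one pair of twins, and every single vertex is confined to exactly one facet.
\end{claim}

\begin{proof}
If none of the vertices $u,v,w$ of a facet $F$ is confined to $F$, then $u+v+w\in Y_F$ by (A) and (B), and $B$ is axial by Lemma~\ref{lem:frame}. So every facet has a vertex confined to it. A single vertex is confined to at most one facet, and a pair of twins to exactly two. If $B$ has $N$ vertices, it has $2N-4$ facets, and hence $2N-4\le N$. So $N=4$, and equality holds throughout the count.
\end{proof}

\begin{claim}\label{claim:single}
If a single vertex $v$ is confined to the facet $F$ with vertices $u,v,w$, then $u+w+(1-t)v\in Y_F$ for some $t\in(0,1)$.
\end{claim}

\begin{proof}
Let $v'\ne v$ represent $v$. If $y\in Y_F$ has $v$-coordinate greater than 1, then $y-v+v'\in Y_F$. By (C), this step lowers the $v$-coordinate by 1 and does not lower the others, which are at most 1 by (B). By (A), repeating the step takes all points of $Y_F$ to one and the same point. By (B), this point is $u+w+\eta v$ with $0<\eta\le1$. Lemma~\ref{lem:frame} excludes $\eta=1$.
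\end{proof}

Let $v_1,\dots,v_4$ be the vertices, and let $F_i$ be the facet opposite to $v_i$. We distinguish three cases.

\medskip\noindent{\em Two pairs of twins.} Say $v_1\equiv v_2$ and $v_3\equiv v_4$. By (B) there are $y,y'\in Y_{F_1}$ with coordinates $y_3>1$ and $y_2\le y_2'=1$. Suppose that $a=1-y_2$ is positive. Add an integer multiple of $v_3-v_4$ to $y'-y$ so that the fourth coordinate lies in $[0,1)$. The third coordinate is then the only negative one, so it is at most $-1$ by (A). After adding $v_3-v_4$ once more, $a<1$ is the only positive coordinate. This contradicts (A).

Hence $y=v_2+v_3+s$ with $s\in v_3v_4$. By symmetry, $Y_{F_4}$ contains a point $v_2+v_3+s'$ with $s'\in v_1v_2$. Then $s\equiv s'$ and $s'\notin F_1$. Lemma~\ref{lem:frame}, applied in $F_1$ to $(v_2,v_1)$, $(v_3,v_4)$, $(s,s')$, shows that $B$ is axial. So this case does not occur.

\medskip\noindent{\em One pair of twins.} Say $v_1\equiv v_2$, with $v_3$ confined to $F_1$ and $v_4$ to $F_2$. By Claim~\ref{claim:single}, $\Lambda$ contains $v_2+(1-t)v_3+v_4$ and $v_1+v_3+(1-t')v_4$ for some $t,t'\in(0,1)$. Then $tv_3\equiv t'v_4$, contradicting (A).

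\medskip\noindent{\em No twins.} There is a permutation $\tau$ without fixed points such that $v_{\tau(i)}$ is confined to $F_i$. By Claim~\ref{claim:single}, there is $t\in(0,1)^4$ such that $\Lambda$ contains the points
\[
y^i=(v_1+v_2+v_3+v_4)-v_i-t_{\tau(i)}v_{\tau(i)},\qquad i=1,\dots,4.
\]
If $\tau$ exchanged $i$ and $j$, we would get $(1-t_i)v_i\equiv(1-t_j)v_j$, contradicting (A). So we may assume $\tau(i)=i+1$ modulo 4.

For $\sum x_i=1$, the point $\sum x_iy^i$ has height 1, and its $j$th coordinate is $1-x_j-t_jx_{j-1}$. The preimage of $K$ under this affine map is thus $T(t)$. As $T(t)$ is bounded and nonempty, the map is injective, so it sends $T(t)$ onto $B\times\{1\}$. It sends the integer points into $\Lambda$. By Proposition~\ref{prop:T} and the last assertion of Lemma~\ref{lem:cones}, it sends them onto $\Lambda$. Hence $B$ is equivalent to $T(t)$. \qed

\subsection{Proof of Theorem~\ref{thm:slanted}}

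\begin{claim}
$B$ is combinatorially a cube.
\end{claim}

\begin{proof}
The planar graph $\Gamma$ has at most eight nodes, so some node has degree at most 4. By Lemma~\ref{lem:dichotomy} this node is a quadrilateral $F$. Let $G_1,\dots,G_4$ be its neighbors in cyclic order. Apply Lemma~\ref{lem:belt} to $F\cap G_1$ and to $F\cap G_2$. No three facets of the resulting cycles share a vertex, so the cycles have the form $F,G_1,S,G_3$ and $F,G_2,S',G_4$, with $S,S'\notin\{G_1,\dots,G_4\}$. They cross at $F$, so by planarity they meet again. Hence $S=S'$.

The four paths $F,G_i,S$ cut the sphere into four regions. There are at most two further nodes, and they are not adjacent to $F$. If there is any, the degree bound forces two of them in one region, both adjacent to $G_i$, $G_{i+1}$ and $S$. Together with the connected set $\{F,G_{i+2}\}$, they give a $K_{3,3}$ minor, which is impossible. So $\Gamma$ has six nodes, at most twelve edges and minimum degree at least 4. It is therefore the graph of the octahedron.
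\end{proof}

\begin{claim}
$K$ is linearly isomorphic to the cone generated by $\{\pm1\}^3\times\{1\}$.
\end{claim}

\begin{proof}
Let $a_i^+,a_i^-$, $i=1,2,3$, be linear forms, nonnegative on $K$, that define the three pairs of opposite facets. Let $A_i$ be the span of $a_i^+$ and $a_i^-$. Each cycle in Lemma~\ref{lem:belt} consists of two pairs of opposite facets, whose four forms vanish at a common vector $d\ne0$. So any two of the planes $A_i$ meet in a line. Since the three planes span a four-dimensional space, these lines coincide.

Let $g=c_i^+a_i^++c_i^-a_i^-$ $(i=1,2,3)$ span the common line. Evaluating at the vertices shows that all six coefficients $c_i^\pm$ have the same sign. After rescaling, $a_i^++a_i^-=2g$ for all $i$. In the coordinates $z_i=a_i^+-g$ and $g$, the cone $K$ is given by $|z_i|\le g$.
\end{proof}

Use the corresponding generators, which satisfy $v_1+v_3=v_2+v_4$ in every facet. In each facet, shift $\eta$ so that the nonempty interval $J$ of~\eqref{eq:J} is centered at $0$. By~\eqref{eq:side}, the slanted side of the wall in $v_iv_j$ has midpoint $\eta_iv_i+\eta_jv_j$, and its length determines $J$. This wall is the same for both facets containing the edge. Hence $J$ does not depend on the facet, and the coefficient $\eta_i$ depends only on the vertex $v_i$. Call it $\rho(v_i)$.

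Rescale all generators by a common factor so that $J=(-1,1)$. Then in each facet
\begin{equation}\label{eq:normal}
\max(l_1,-m_2)=-1,\qquad\min(m_1,-l_2)=1,\qquad\sum_i\rho(v_i)v_i\in\Lambda.
\end{equation}
In particular $\rho(v)\ge1$ for every vertex $v$.

\begin{claim}
In each color class, at most two vertices have $\rho(v)>1$.
\end{claim}

\begin{proof}
Three vertices of one class are the three neighbors of some vertex $v_1$. Suppose that all three have $\rho>1$. Let $E=v_1v_2$ be an edge, and let $F$ be a facet containing it, with vertices $v_1,\dots,v_4$. Then $m_2>1$, and~\eqref{eq:normal} gives $l_1=-1$. So $b_1$ is finite and $g_1(\xi)+g_2(0)\ge m_2-1>0$ for all $\xi$. By Lemma~\ref{lem:quad},
\begin{equation}\label{eq:ray}
\{\,\xi\ge0\st\xi v_1\in C_E\,\}=[0,b_1).
\end{equation}
In particular, $b_1$ is the same for both facets containing $E$. Since $l_1+m_2>0$, one of $y-b_1v_1$ and $y-b_3v_3$ lies in $F^\circ$. As $b_1v_1\equiv b_3v_3$, Lemma~\ref{lem:confined} shows that $b_1v_1$ is confined to $F$. This holds for both facets containing $E$, so $b_1v_1\in C_E$. This contradicts~\eqref{eq:ray}.
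\end{proof}

The numbers $\alpha_i=\rho(u_i)$ and $\beta_i=\rho(\bar u_i)$ are therefore the parameters of a weighted cube. By~\eqref{eq:PhiQ} and~\eqref{eq:normal}, the map $\Phi$ of~\eqref{eq:Phi} sends the six points $e^i+e^j$ into $\Lambda$. Their integral affine combinations are all the integer points with $\sum x_i=2$. So $\Phi$ sends all these points into $\Lambda$, and takes values of height 1.

Since $\Phi^{-1}(K)=Q(\alpha,\beta)$ is bounded and nonempty, $\Phi$ is injective and maps $Q(\alpha,\beta)$ onto $B\times\{1\}$. By Proposition~\ref{prop:Q} and the last assertion of Lemma~\ref{lem:cones}, it maps the integer points onto $\Lambda$. Hence $B$ is equivalent to $Q(\alpha,\beta)$. \qed

\section{Simplices from Numerical Semigroups}\label{sec:semigroups}

Let $a_0,\dots,a_n$ be positive integers with greatest common divisor 1. Let $S$ be the set of their nonnegative integer combinations, and let $\phi$ be the largest integer outside $S$. The semigroup $S$ is {\em symmetric} if $k\in S$ or $\phi-k\in S$ for every integer $k$. The simplex
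\[
\Delta_a=\Bigl\{\,x\in\R^{n+1}_+\Bigm| a\cdot x=\phi+\sum_ia_i\,\Bigr\}
\]
is lattice-free in its affine hull, because $\phi\notin S$. The relation between $\phi$ and lattice-free simplices goes back to Kannan~\cite{kannan} and to Scarf and Shallcross~\cite{ss}.

\begin{prop}
The simplex $\Delta_a$ has a unique lifting if and only if $S$ is symmetric.
\end{prop}

\begin{proof}
Here $K=\R^{n+1}_+$ and $L=\{w\in\Z^{n+1}\st a\cdot w=0\}$. Let $x$ have no integer coordinate, and put $k=a\cdot\lfloor x\rfloor$. Then $x\in U$ if and only if $k\in S$. Also, $x\in D$ if and only if some $y\in\Lambda$ satisfies $y\ge\lfloor x\rfloor+(1,\dots,1)$, that is, if and only if $\phi-k\in S$. Every integer $k$ occurs, these points $x$ are dense, and $U\cup D$ is closed. The result follows from Lemma~\ref{lem:cones}.
\end{proof}

An analogue of Theorem~\ref{thm:main} in dimension $n\ge4$ would therefore include a description of all symmetric numerical semigroups with $n+1$ generators. We leave these dimensions open.

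\end{document}
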